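# Distorted stochastic dominance and optimal selection: a characterization of polymatroids

Claude

*Autonomous unpublished manuscript*

**Abstract.** For integer $k$, power-distorted stochastic dominance with exponent $k$ means that all risk-averse decision makers prefer the best of $k$ independent draws from one distribution to the best of $k$ draws from another. We ask which other problems of choice among i.i.d. items are ranked by a distorted order. Among non-decreasing, convex, Lipschitz value functions on the unit cube, those whose expectations are ranked by some distorted order are exactly the values of linear programs over polymatroids, up to an additive constant. For these, and more generally for every Choquet integral of integrable i.i.d. values, we find the least exponent $k\ge1$ that yields second-order dominance under every background wealth non-decreasing in the items' quantile ranks. For a matroid of positive rank, it is the size of a largest cocircuit. For each of the remaining value functions, the worst-case expected loss under exponent $k$ is asymptotic to a positive constant divided by $k$, and we express the constant through relative entropies. We apply the results to coherent systems, L-statistics and auction revenue.

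## 1. Introduction

A decision maker who compares two distributions often receives more than one draw from the distribution chosen. A firm selects a pool of applicants and then hires a team. A seller selects a market and then serves a feasible group of buyers. In such cases the payoff is the optimal value of a problem whose coefficients form a random sample, and one would like to rank the payoffs by a stochastic dominance (SD) relation between the parent distributions.

First-order stochastic dominance (FSD) does this for every non-decreasing payoff, but it fails as soon as the cumulative distribution functions (CDFs) cross. Second-order stochastic dominance (SSD) does it for non-decreasing concave payoffs (Shaked and Shanthikumar 2007), such as the shortest-path lengths compared by van den Berg and Kesten (1993). The value of a maximization problem, however, is convex. Consider a sure gain of $0.6$ and a lottery paying $0$ or $1$ with equal probabilities. The sure gain dominates by SSD, yet the better of two lottery draws has mean $0.75$. Selection thus calls for an order between FSD and SSD.

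Several such orders are defined through utility functions (Fishburn 1976; Leshno and Levy 2002; Müller et al. 2017). Building on Yaari (1987) and Levy and Wiener (1998), Lando and Bertoli-Barsotti (2019) used probability distortions instead, and obtained *distorted stochastic dominance* (DSD) and its subfamily *power-DSD* (PDSD). They showed that PDSD with integer exponent $k$ is SSD between the maxima of samples of size $k$. Distortions also serve to compare single order statistics (Lando et al. 2021) and lifetimes of coherent systems (Navarro et al. 2013). In these cases the payoff equals one of the observations, and its CDF is a distortion of the parent CDF. This is no longer so when several selected values are added. Nor can the summands be compared separately, because they are dependent.

In section 2, we show that no utility-based order short of FSD guarantees SSD, even for a choice between two items. In section 3, we attach to every Choquet integral an explicit *critical exponent*, from which PDSD between the parents yields SSD between the payoffs. The exponent is exact when the comparison has to withstand a background wealth. For polymatroids, it is also exact when the comparison has to hold in all subproblems, and for L-statistics with non-negative weights it is exact without either requirement.

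In section 4, we prove a converse for values in $[0,1]$: apart from polymatroids, no problem with a non-decreasing, convex, Lipschitz value is ranked by any distorted order. In particular, DSD singles out matroids among systems of feasible sets, just as the greedy algorithm does (Edmonds 1971). A different probabilistic characterization of matroids, concerning the worst dependence between the items, appears in the preprint arXiv:2612.43634. In section 5, we find the exact asymptotic size of the error made by PDSD on the remaining problems.

## 2. Distorted stochastic dominance and selection problems

All random variables (RVs) have finite expectations. We write $F_X$ and $Q_X$ for the CDF and the quantile function of $X$, and $\ge_1$, $\ge_2$ for FSD and SSD. Recall that $X\ge_2Y$ iff $E\min(X,t)\ge E\min(Y,t)$ for all $t$. A distortion is a non-decreasing map $H:[0,1]\to[0,1]$ with $H(0)=0$ and $H(1)=1$.

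**Definition 1 (Lando and Bertoli-Barsotti 2019).** We write $X\ge_HY$ iff
$$\int_{-\infty}^xH(F_X(t))\,dt\le\int_{-\infty}^xH(F_Y(t))\,dt,\quad\forall x\in\mathbb R.\tag{1}$$
The distortion $H_k(t)=t^k$ gives PDSD with *exponent* $k$, or of order $1+1/k$.

Throughout, $k\ge1$ is real. By Proposition 1 of that paper, $X\ge_{H_k}Y$ iff
$$\int_0^u(Q_X(p)-Q_Y(p))\,p^{k-1}dp\ge0,\quad\forall u\in[0,1].\tag{2}$$
This relation is SSD for $k=1$, becomes stronger as $k$ grows, and holds for all $k$ iff $X\ge_1Y$.

Let $N=\{1,\dots,n\}$ be a set of items, and let their quantile ranks $U=(U_1,\dots,U_n)$ be independent and uniform on $(0,1)$. The vectors $\mathbf X=(Q_X(U_i))_{i\in N}$ and $\mathbf Y=(Q_Y(U_i))_{i\in N}$ are i.i.d. samples from the two distributions.

**Definition 2.** A *capacity* is a non-decreasing function $v:2^N\to\mathbb R$ with $v(\emptyset)=0$. Put $d_i(C)=v(C\cup i)-v(C)$. The *Choquet integral* of $v$ is
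$$V(x)=\sum_{i\in N}x_i\,d_i(C_i),\qquad x\in\mathbb R^n,$$
where $C_i$ is the set of items preceding $i$ in a decreasing arrangement of $x$.

The function $V$ does not depend on how ties are broken. It is continuous and non-decreasing, and $V(\mathbf 1_S)=v(S)$. We use the following special cases.

*Polymatroids.* Let $v$ be submodular, that is, $v(S\cup T)+v(S\cap T)\le v(S)+v(T)$. Then (Edmonds 1970; Lovász 1983)
$$V(x)=\max\Big\{z\cdot x:\ \sum_{i\in S}z_i\le v(S)\ \forall S\subseteq N,\ \sum_{i\in N}z_i=v(N)\Big\}.$$
If $v$ is the rank function of a matroid, $V(x)$ is the largest total value of a basis. See Oxley (2011) for matroid terminology.

*Coherent systems.* If $v\ne0$ takes only the values $0$ and $1$, then $V(x)$ is the lifetime of the system with structure function $v$ and component lifetimes $x$.

*L-statistics.* If $v(S)$ depends only on $|S|$, then $V(x)=\sum_ja_jx_{j:n}$ with $a_j\ge0$, where $x_{1:n}\le\dots\le x_{n:n}$.

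An order defined by "$Eu(X)\ge Eu(Y)$ for all $u$ in a given class" is preserved when both distributions are mixed, in the same proportion, with the same point mass. This makes such orders unsuitable for selection.

**Proposition 1**

Suppose that $v(N\setminus i)=v(N)$ for all $i$ and $v(\{i\})>0$ for some $i$, as for $V(x)=\max(x_1,x_2)$. Let $\succeq$ be a relation between distributions that is preserved by such mixtures. If $X\succeq Y$ always implies $V(\mathbf X)\ge_2V(\mathbf Y)$, then $X\succeq Y$ implies $X\ge_1Y$.

## 3. The critical exponent

We look for the exponents $k$ such that
$$X\ge_{H_k}Y\ \Longrightarrow\ V(\mathbf X)\ge_2V(\mathbf Y).\tag{3}$$
The answer depends on the extent to which the items substitute for one another. For $i,j\notin C$, put
$$d_{ij}(C)=d_i(C)-d_i(C\cup j).$$
Then $d_{ij}=d_{ji}$, $d_{ii}=d_i$ and $d_{ij}\le\min(d_i,d_j)$.

**Definition 3.** The *critical exponent* $\kappa(v)$ is the least $k\ge1$ such that
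$$\sum_{i,j\in A}d_{ij}(C)_+\le k\sum_{i\in A}d_i(C)\quad\text{for all disjoint }A,C\subseteq N.\tag{4}$$
The first sum is over ordered pairs and includes $i=j$.

Clearly $\kappa(v)\le n$. Moreover, $\kappa(v)=1$ iff $v$ is supermodular, which is the classical case of a concave $V$.

**Definition 4.** A *background wealth* is an integrable RV $W$ that is a non-decreasing Borel function of $U$. For disjoint $A,C\subseteq N$, the *minor* $v_{A,C}$ is the capacity $S\mapsto v(C\cup S)-v(C)$ on $A$. Its Choquet integral is denoted by $V_{A,C}$.

A background wealth is an income that is higher in states in which the items rank higher, and is unaffected by the choice between $X$ and $Y$. A minor is the subproblem that remains when the items in $C$ are given priority and those outside $A\cup C$ are withdrawn.

**Theorem 1**

For every capacity $v$ and every $k\ge1$, conditions 1) and 2) are equivalent.

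1) $k\ge\kappa(v)$.

2) $X\ge_{H_k}Y$ implies $W+V(\mathbf X)\ge_2W+V(\mathbf Y)$ for every background wealth $W$.

If $v$ is submodular, or takes only the values $0$ and $1$, they are also equivalent to each of the following.

3) $X\ge_{H_k}Y$ implies $V_{A,C}(\mathbf X)\ge_2V_{A,C}(\mathbf Y)$ for every minor.

4) $X\ge_{H_k}Y$ implies $EV_{A,C}(\mathbf X)\ge EV_{A,C}(\mathbf Y)$ for every minor.

Taking $W=0$, we obtain (3) for all $k\ge\kappa(v)$. In particular, the single comparison $X_{n:n}\ge_2Y_{n:n}$ implies SSD for every Choquet integral of $n$ observations.

The exponent can be far smaller than $n$. Call $K\subseteq N$ a *cut* if $v(N\setminus K)<v(N)$. The cuts that are minimal under inclusion are the cocircuits in the case of a matroid, and the minimal cut sets in the case of a system.

**Theorem 2**

Let $v\ne0$ be a capacity.

1) If $v$ is the rank function of a matroid, or takes only the values $0$ and $1$, then $\kappa(v)$ is the size of a largest minimal cut.

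2) Implication (3) fails if $k$ is less than the size of a smallest cut.

3) If $V(x)=\sum_ja_jx_{j:n}$, with $a_j\ge0$ and $a_0=0$, then
$$\kappa(v)=\max_{j:\,a_j>0}\Big(j-(j-1)\frac{a_{j-1}}{a_j}\Big),$$
and (3) holds iff $k\ge\kappa(v)$.

Part 3) gives PDSD a sampling interpretation for non-integer exponents as well.

**Corollary 1**

For $k\ge1$, $X\ge_{H_k}Y$ iff $\sum_{j=1}^rj^{k-1}X_{j:n}\ge_2\sum_{j=1}^rj^{k-1}Y_{j:n}$ for all integers $1\le r\le n$.

### 3.1. Some examples of critical exponents

*Example 1. Hiring.* For the sum of the best $r$ of $n$ values, (3) holds iff $k\ge n-r+1$. Only the number of rejected candidates matters. If just the worst one is discarded, exponent $2$ suffices for every $n$, although the summand $X_{n:n}$ alone would require exponent $n$. For instance, Lando and Bertoli-Barsotti (2019) found that $X\ge_{H_2}Y$ for logistic RVs with locations $0.1$, $0$ and scales $1$, $1.1$, respectively. Hence all risk-averse employers who discard one candidate prefer the first pool.

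*Example 2. Spanning trees.* Let the items be the edges of a connected graph, and let $V$ be the largest value of a spanning tree. Then $\kappa(v)$ is the size of a largest minimal disconnecting set of edges. It equals $2$ for a cycle and $\lfloor m^2/4\rfloor$ for the complete graph on $m\ge2$ vertices.

*Example 3. Coherent systems.* For integer $k$, the relation $X_{k:k}\ge_2Y_{k:k}$ implies SSD between the lifetimes of every system whose minimal cut sets have at most $k$ components, however large the system is.

If the minimal cuts have different sizes, (3) by itself may hold below $\kappa(v)$. For $V(x)=\min(x_1,\max(x_2,x_3))$ we have $\kappa(v)=2$, and the lifetime has CDF $h(F_X)$ with $h(p)=p+p^2-p^3$. Since $ph''\le h'/6$, Theorem 1 of Lando and Bertoli-Barsotti (2019) gives (3) for $k=7/6$. Thus the background wealth, or the minors, cannot be omitted from the necessity part of our Theorem 1.

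*Example 4. Auctions.* Let the items be bidders with non-negative values, and let the feasible sets of winners be the independent sets of a matroid with rank function $v$. The Vickrey–Clarke–Groves (VCG) mechanism produces the welfare $V(x)$ and the revenue
$$R(x)=V(x)-\sum_{i\in N}\big(V(x)-V(x^i)\big),$$
where $x^i$ is $x$ with its $i$-th coordinate set to $0$. Dughmi et al. (2012) studied how this revenue depends on the set of bidders. Theorem 1 shows how it depends on their distribution, although $R$ is in general neither convex nor concave.

**Proposition 2**

If all cocircuits have at most $c$ elements, where $c\ge2$, and $X,Y\ge0$, then $X\ge_{H_{c-1}}Y$ implies $R(\mathbf X)\ge_2R(\mathbf Y)$.

For the sale of $r$ identical units, $1\le r<n$, we have $c=n-r+1$ and $R(x)=r\,x_{n-r:n}$. By Theorem 2, the exponent $c-1$ is then exact.

## 4. Characterization of polymatroids through DSD

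In this section and the next, $X$ and $Y$ take values in $[0,1]$.

**Definition 5.** A *value function* is a non-decreasing, convex, Lipschitz function $f:[0,1]^n\to\mathbb R$.

Examples are the functions $\max_z(z\cdot x-\gamma(z))$, where $z$ ranges over a compact set of non-negative production plans and $\gamma$ is a continuous cost. Since PDSD approaches FSD, one might expect every value function to be ranked by a sufficiently strong distorted order. This is false, even if only expectations are compared.

**Theorem 3**

For a value function $f$, the following three statements are equivalent.

1) There is a distortion $H$ such that $X\ge_HY$ implies $Ef(\mathbf X)\ge Ef(\mathbf Y)$.

2) $X\ge_{H_n}Y$ implies $f(\mathbf X)\ge_2f(\mathbf Y)$.

3) $f-f(0)$ is the Choquet integral of a submodular capacity.

Let $\mathcal I$ be a non-empty family of subsets of $N$, closed under taking subsets, and let $f(x)=\max_{S\in\mathcal I}\sum_{i\in S}x_i$. The rank function $S\mapsto f(\mathbf 1_S)$ is submodular iff $\mathcal I$ is a matroid, and in that case $f$ is its Choquet integral. This gives the following consequence.

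**Corollary 2**

Some distorted order ranks the expected value of the best set in $\mathcal I$ iff $\mathcal I$ is the family of independent sets of a matroid.

For instance, no distorted order ranks the $2\times2$ assignment problem $\max(x_1+x_4,\,x_2+x_3)$.

## 5. The loss outside the class of polymatroids

When PDSD does not rank $f$, a decision maker who follows it may choose the distribution with the smaller expected payoff. The worst-case loss is
$$\ell_k(f)=\sup\{Ef(\mathbf Y)-Ef(\mathbf X):X\ge_{H_k}Y\}\ \ge0.$$

For a CDF $G$ on $[0,1]$ and independent RVs $Z_1,\dots,Z_n$ with CDF $G$, put
$$g_G(x)=\sum_{i=1}^nEf(Z_1,\dots,Z_{i-1},x,Z_{i+1},\dots,Z_n).$$
This is the local utility function of the expected payoff, in the sense of Machina (1982). It is convex, and its right derivative $m_G$ takes values in $[0,L]$, where $L$ is the sum of the Lipschitz constants of $f$ in the separate coordinates. A *gap* of $G$ is a maximal open subinterval $I$ of $(0,1)$ on which $G$ is constant. We denote this constant by $G_I$, and the average of $m_G$ over $I$ by $\bar m_I$.

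**Definition 6.** The *gap entropy* of $f$ is
$$\mathcal E(f)=\sup_G\ \sum_{I\text{ gap of }G}G_I\int_Im_G(x)\log\frac{m_G(x)}{\bar m_I}\,dx,$$
where the integrand is $0$ wherever $m_G=0$.

**Theorem 4**

For every value function $f$,
$$\lim_{k\to\infty}k\,\ell_k(f)=\mathcal E(f)\le L/e.$$
Moreover, $\mathcal E(f)=0$ iff $f$ satisfies the conditions of Theorem 3.

Only two behaviours are therefore possible: the loss vanishes for all $k\ge n$, or it is of exact order $1/k$.

*Example 5. Outside option.* Let $f(x)=\max(x_1,\dots,x_n,q)$, with $0<q<1$. Then $m_G(x)=nG(x)^{n-1}\mathbf 1_{\{x\ge q\}}$. Only a gap $I=(a,b)$ containing $q$ contributes, and its contribution is $nG_I^{\,n}(b-q)\log\frac{b-a}{b-q}$. This is largest for $a=0$, $b=1$ and $G_I=1$, so that
$$\ell_k(f)\sim\frac{n(1-q)}k\log\frac1{1-q}.$$
The choice $q=1-1/e$ attains the bound $L/e$.

## 6. Conclusion

The interpretation of PDSD through sample maxima extends to all Choquet integrals of i.i.d. samples, with an exponent that measures substitution between the items. Among value functions on the unit cube, the extension stops exactly at polymatroids, and beyond them the error of PDSD is governed by the gap entropy.

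We determined the least exponent in (3), without background wealth or minors, for L-statistics and for matroids and systems whose minimal cuts all have the same size. For other matroids, Theorems 1 and 2 place it between the smallest and the largest size of a cocircuit, and we leave its exact value open.

## APPENDIX

**Proof of Proposition 1**

Let $X\succeq Y$, and mix both distributions with the point mass at $q$, giving the latter weight $1-\eta$. If the $i$-th coordinate is $x$ and all the others are $q$, then $V=qv(N)+v(\{i\})(x-q)_+$. Apply SSD with $t=qv(N)+\varepsilon$. The terms of order zero in $\eta$ coincide, and those of order one give
$$\sum_iE\min\big(v(\{i\})(X-q)_+,\varepsilon\big)\ge\sum_iE\min\big(v(\{i\})(Y-q)_+,\varepsilon\big).$$
Dividing by $\varepsilon$ and letting $\varepsilon\downarrow0$ yields $P(X>q)\ge P(Y>q)$. ∎

Theorem 1 rests on two lemmas. The first is a form of the reweighting argument in Lando and Bertoli-Barsotti (2019).

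**Lemma A1.** Let $w\ge0$ be a bounded Borel function on $(0,1)$.

a) If $w(p)p^{1-k}$ is non-increasing, then $X\ge_{H_k}Y$ implies $\int_0^1(Q_X-Q_Y)w\ge0$.

b) If this implication holds for all bounded $X,Y$, then $w(p)p^{1-k}$ is non-increasing on each open interval on which $w$ is continuous.

*Proof*

a) Each set $\{p:w(p)p^{1-k}>s\}$ is an initial interval. Apply (2) to it and integrate over $s>0$. Fubini's theorem applies because $|Q_X-Q_Y|w$ is integrable.

b) For $0<a<b<1$ and small $\varepsilon$, the function $p^{1-k}(\mathbf 1_{[a,a+\varepsilon)}-\mathbf 1_{[b,b+\varepsilon)})$ has bounded variation. It is therefore a difference $Q_X-Q_Y$ of bounded quantile functions, and these satisfy (2). Divide the resulting inequality by $\varepsilon$ and let $\varepsilon\downarrow0$. ∎

For $p\in(0,1)$, let $C_p=\{l:U_l>p\}$. Write $E_i$ for the expectation with $U_i$ fixed at $p$, and $E_{ij}$ for that with both $U_i$ and $U_j$ fixed at $p$. For a Borel function $\psi:(0,1)^n\to[0,1]$, put
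$$w_\psi(p)=\sum_iE_i[\psi(U)\,d_i(C_p)].$$
A decreasing arrangement of $U$ is also one of $\mathbf X$ and of $\mathbf Y$. Hence
$$E\big[\psi(U)(V(\mathbf X)-V(\mathbf Y))\big]=\int_0^1(Q_X-Q_Y)\,w_\psi.\tag{A1}$$

**Lemma A2.** If $k\ge\kappa(v)$, $X\ge_{H_k}Y$ and $\psi$ is non-increasing, then (A1) is non-negative.

*Proof*

First let $\psi$ be continuously differentiable on $[0,1]^n$. The $i$-th term of $w_\psi(p)$ is the sum, over $C\subseteq N\setminus i$, of $d_i(C)$ times the integral of $\psi|_{t_i=p}$ over the box
$$\{t_l>p\text{ for }l\in C,\quad t_l\le p\text{ for }l\notin C\cup i\}.$$
We differentiate in $p$, as in the formula of Russo (1981). For $j\notin C\cup i$, the face $t_j=p$ enters with a positive sign for $C$ and a negative sign for $C\cup j$. Thus
$$w_\psi'(p)=\sum_iE_i[\partial_i\psi(U)\,d_i(C_p)]+\sum_{i\ne j}E_{ij}[\psi(U)\,d_{ij}(C_p)].\tag{A2}$$
The first sum is non-positive.

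Let $\psi_i$ be the value of $\psi(U)$ after $U_i$ is replaced by $p$, and $\psi_{ij}$ its value after both $U_i$ and $U_j$ are replaced by $p$. The event $\{i\notin C_p\}$ has probability $p$ and is independent of the other coordinates. On this event, replacing $U_i$ by $p$ leaves $C_p$ unchanged. Therefore
$$p\,w_\psi(p)=E\sum_{i\notin C_p}\psi_i\,d_i(C_p),\qquad p^2w_\psi'(p)\le E\sum_{\substack{i,j\notin C_p\\ i\ne j}}\psi_{ij}\,d_{ij}(C_p).$$
For $i,j\notin C_p$, the replacements raise the coordinates, so $0\le\psi_{ij}\le\min(\psi_i,\psi_j)$. Applying (4) to the sets $A_s=\{i\notin C_p:\psi_i>s\}$, we get
$$\sum_{\substack{i,j\notin C_p\\ i\ne j}}\psi_{ij}\,d_{ij}(C_p)\le\int_0^1\sum_{\substack{i,j\in A_s\\ i\ne j}}d_{ij}(C_p)_+\,ds\le(k-1)\sum_{i\notin C_p}\psi_i\,d_i(C_p).$$
Hence $p\,w_\psi'\le(k-1)w_\psi$, and Lemma A1 a) applies.

For a general $\psi$, clip each argument to $[\varepsilon,1-\varepsilon]$ and convolve with a smooth probability kernel of width $\varepsilon$. This gives smooth non-increasing functions with values in $[0,1]$, which converge to $\psi$ almost everywhere along a sequence $\varepsilon\downarrow0$. Dominated convergence applies to the left side of (A1). ∎

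**Proof of Theorem 1**

*1) implies 2).* Let $Z_X=W+V(\mathbf X)$ and $Z_Y=W+V(\mathbf Y)$. For every $t$,
$$\min(Z_X,t)-\min(Z_Y,t)\ge\mathbf 1_{\{Z_X<t\}}\big(V(\mathbf X)-V(\mathbf Y)\big).$$
The indicator is a non-increasing function of $U$, so the right side has non-negative expectation by Lemma A2.

*2) implies 1).* Let $\psi$ be a non-increasing indicator function. Let $X\ge_{H_k}Y$ be bounded, with $|V(\mathbf X)|,|V(\mathbf Y)|\le b$. For $W=2b(1-\psi(U))$, we have $\min(W+V,b)=\psi V+(1-\psi)b$ on both samples. Thus (A1) is non-negative, and Lemma A1 b) applies to $w_\psi$.

Fix disjoint sets $A\ne\emptyset$ and $C$, and put $r=n-|C|$. Let $P$ be the set of ordered pairs of distinct $i,j\in A$ with $d_{ij}(C)>0$. Let $\mathcal K$ consist of the empty set, the singletons of $A$ and the sets $\{i,j\}$ with $(i,j)\in P$. For $0<\delta<1$ and $0<\eta<1/2$, let $\psi$ be the indicator of
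$$\big\{t:\ t_l\le(1+\delta)\eta\ \ \forall l\notin C,\quad\{l\notin C:t_l>\eta\}\in\mathcal K\big\}.$$
It is non-increasing because $\mathcal K$ is closed under taking subsets.

For $p=(1+s)\eta$ with $0<s<\delta$, the weight $w_\psi(p)$ is a polynomial in $s$. Its terms with $i\in C$ are $O(\eta^r)$, and those with $i\notin A\cup C$ vanish. For $i\in A$, we have $\psi=1$ in exactly three cases, which concern the other $r-1$ coordinates outside $C$:

- all are at most $\eta$, with probability $\eta^{r-1}$;
- one coordinate $j$ with $(i,j)\in P$ lies in $(\eta,p]$ and the rest are at most $\eta$, with probability $s\eta^{r-1}$ for each such $j$;
- the same holds with $U_j\in(p,(1+\delta)\eta]$, with probability $(\delta-s)\eta^{r-1}$ for each such $j$.

Independently, all coordinates in $C$ exceed $p$ with probability tending to $1$ as $\eta\downarrow0$. Consequently,
$$\lim_{\eta\downarrow0}\frac{w_\psi((1+s)\eta)}{\eta^{r-1}}=\alpha_\delta+s\beta,$$
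where
$$\alpha_\delta=\sum_{i\in A}d_i(C)+\delta\sum_{(i,j)\in P}d_i(C\cup j),\qquad\beta=\sum_{(i,j)\in P}d_{ij}(C).$$
By Lemma A1 b), $(\alpha_\delta+s\beta)(1+s)^{1-k}$ is non-increasing on $(0,\delta)$. Its derivative at $0$ gives $\beta\le(k-1)\alpha_\delta$. Letting $\delta\downarrow0$, we obtain (4).

*1) implies 3), and 3) implies 4).* Definition 3 gives $\kappa(v_{A,C})\le\kappa(v)$, and SSD orders expectations.

*4) implies 1).* For any capacity, let $w$ be the weight of the minor $v_{A,C}$ with $\psi=1$. It is a polynomial with $w(1)=\sum_{i\in A}d_i(C)$. By (A2), $w'(1)$ is the sum of $d_{ij}(C)$ over distinct $i,j\in A$. If the expectations of this minor are ordered for all bounded $X\ge_{H_k}Y$, Lemma A1 b) gives $w'(1)\le(k-1)w(1)$, that is,
$$\sum_{i,j\in A}d_{ij}(C)\le k\sum_{i\in A}d_i(C).\tag{A3}$$
Removing from $A$ the items with $d_i(C)=0$ changes neither side of (4). After this removal, $d_{ij}(C)\ge0$ for all $i,j\in A$: this always holds for submodular $v$, and in the $0$–$1$ case all these numbers equal $1$. Thus (A3) gives (4). ∎

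**Proof of Theorem 2**

1) Let $c$ be the size of a largest minimal cut. If $A$ is a minimal cut and $C=N\setminus A$, then $d_{ij}(C)=v(N)-v(C)>0$ for all $i,j\in A$. Hence $\kappa(v)\ge c$.

For the reverse inequality, note that $d_i(C)$ and $d_{ij}(C)_+$ belong to $\{0,1\}$. It suffices to show that, when $d_i(C)=1$, the set $D=\{j\notin C:d_{ij}(C)=1\}$ lies in a minimal cut.

In the $0$–$1$ case, $N\setminus C$ is a cut, so it contains a minimal cut $K$. If $j\in D\setminus K$, then $1=v(C\cup j)\le v(N\setminus K)=0$, which is absurd.

In the matroid case, $D=\mathrm{cl}(C\cup i)\setminus\mathrm{cl}(C)$, where $\mathrm{cl}$ denotes closure. Extend a basis of $C$, together with $i$, to a basis $B$ of $N$. The hyperplane $\mathrm{cl}(B\setminus i)$ contains $C$ but not $i$. It contains no $j\in D$, since $i\in\mathrm{cl}(C\cup j)$ for such $j$. Its complement is thus a cocircuit containing $D$.

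2) Let $c_0$ be the size of a smallest cut, and take $\psi=1$. If $d_i(C)>0$, then $N\setminus C$ is a cut. Hence
$$w_1(p)=\sum_i\sum_{C\not\ni i}d_i(C)(1-p)^{|C|}p^{n-1-|C|}=O(p^{c_0-1})\quad\text{as }p\downarrow0.$$
For $k<c_0$, the positive function $w_1(p)p^{1-k}$ tends to $0$ at $0$, so it is not non-increasing. By Lemma A1 b), not even the expectations are always ordered.

3) If $|C|=n-j$, then $d_i(C)=a_j$, and $d_{il}(C)=a_j-a_{j-1}$ for $l\ne i$. Condition (4) is most restrictive for $A=N\setminus C$, where it reads
$$a_j+(j-1)(a_j-a_{j-1})_+\le ka_j.$$
This gives the formula. The positive part can be dropped because the first $j$ with $a_j>0$ contributes the value $j\ge1$.

It remains to show that (3) forces $k\ge\kappa(v)$. Fix $j$ with $a_j>0$, and bounded RVs $X\ge_{H_k}Y$. Mix both with the point mass at a large number $M$, giving it weight $1-\eta$. Below $M$, both CDFs are multiplied by $\eta$, so (1) still holds for $H_k$.

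Given that exactly $r$ observations lie below $M$, the payoff is distributed as $M\sum_{l>r}a_l+\sum_{l\le r}a_lX_{l:r}$, and similarly for $Y$. Put $t=M(a_j/2+\sum_{l>j}a_l)$. For $M$ large, the payoff exceeds $t$ if $r<j$ and is less than $t$ if $r\ge j$. Thus (3) gives
$$\sum_{r\ge j}\binom nr\eta^r(1-\eta)^{n-r}\sum_{l\le r}a_l\,(EX_{l:r}-EY_{l:r})\ge0.$$
Divide by $\eta^j$ and let $\eta\downarrow0$. We find that the expectations of the minor with $|A|=j$ and $C=N\setminus A$ are ordered. Then (A3) gives $a_j+(j-1)(a_j-a_{j-1})\le ka_j$. ∎

**Proof of Corollary 1**

For $a_j=j^{k-1}\mathbf 1_{\{j\le r\}}$, the terms in Theorem 2, part 3), equal $j(1-(1-1/j)^k)$. They are at most $k$ by Bernoulli's inequality, which proves one direction.

Conversely, take $r=\lceil un\rceil$ with $0<u\le1$. Here $w_1(p)=nE(a_{1+B})$, where $B$ is binomial with parameters $n-1$ and $p$. As $n\to\infty$, $n^{-k}w_1(p)$ converges boundedly to $p^{k-1}\mathbf 1_{\{p<u\}}$ for $p\ne u$. The ordering of expectations and (A1) yield (2). ∎

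**Proof of Proposition 2**

For $x\ge0$, $V(x^i)$ is the Choquet integral of $S\mapsto v(S\setminus i)$. Hence $R$ is given by the formula of Definition 2 for the set function
$$\rho(S)=v(S)-|\Lambda(S)|,\qquad\Lambda(S)=\{e\in S:v(S\setminus e)<v(S)\}.$$
In this proof, $d_i$ and $d_{ij}$ refer to $\rho$. Fix $C$.

If $i\notin\mathrm{cl}(C)$, then $\Lambda(C\cup i)=\Lambda(C)\cup i$, so $d_i(C)=0$. In this case put $K_i=\emptyset$. If $i\in\mathrm{cl}(C)\setminus C$, put $K_i=\{e\in\Lambda(C):i\notin\mathrm{cl}(C\setminus e)\}$.

Adding a set $S\subseteq\mathrm{cl}(C)\setminus C$ to $C$ leaves the rank unchanged, and $\Lambda(C\cup S)=\Lambda(C)\setminus\bigcup_{i\in S}K_i$. Therefore $d_i(C)=|K_i|$ in all cases, and $\rho$ is a capacity. Moreover, $d_{ij}(C)_+=|K_i\cap K_j|$. This follows by inclusion–exclusion if $i,j\in\mathrm{cl}(C)$, and from $d_{ij}\le\min(d_i,d_j)=0$ otherwise.

If $e\in K_j$, then $j\ne e$ and both belong to $\mathrm{cl}(C)\setminus\mathrm{cl}(C\setminus e)$. By the proof of Theorem 2, this set has at most $c$ elements. Each $e$ thus belongs to at most $c-1$ of the sets $K_j$, so $\sum_{j\notin C}d_{ij}(C)_+\le(c-1)d_i(C)$. Hence $\kappa(\rho)\le c-1$, and Theorem 1 applies. ∎

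For Theorems 3 and 4 we need one further lemma. We write $f(x,y)$ for the value of $f$ when a specified coordinate $i$ equals $x$ and the others are given by $y$.

**Lemma A3.** Let $f$ be a value function that violates condition 3) of Theorem 3. Then there are $i\in N$, $y\in(0,1)^{N\setminus i}$ and an interval $[a,b]\subset(0,1)$, containing no coordinate of $y$, on which $f(\cdot,y)$ is not affine.

*Proof*

Suppose otherwise. Let $x\in(0,1)^n$ have distinct coordinates, and subtract from $f$ an affine function supporting it at $x$. The difference is convex and non-negative, vanishes at $x$, and is affine on short segments centred at $x$ in each coordinate direction. It therefore vanishes on these segments and on their convex hull, which is a neighbourhood of $x$.

It follows that $f$ is affine on each of the $n!$ simplices determined by an ordering of the coordinates. The same is true of the Choquet integral of $v(S)=f(\mathbf 1_S)-f(0)$, which agrees with $f-f(0)$ at the vertices, and hence everywhere. At the midpoint of $\mathbf 1_S$ and $\mathbf 1_T$, this integral equals $(v(S\cup T)+v(S\cap T))/2$. Convexity then makes $v$ submodular, a contradiction. ∎

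**Proof of Theorem 3**

Since $\kappa(v)\le n$, Theorem 1 shows that 3) implies 2). Clearly 2) implies 1). Suppose that 3) fails, and let $H$ be any distortion. Take $i,y,a,b$ from Lemma A3 and put $z_0=(a+b)/2$.

Every function averaged in the definition of $g_G$ is convex in $x$. Hence there is $\gamma>0$ such that $g_G(a)+g_G(b)-2g_G(z_0)\ge2\gamma$ for every $G$ that gives mass at least $1/(4n)$ to each coordinate of $y$. As $g_G$ is $L$-Lipschitz, we can fix $z\in(z_0,b)$ such that, for all these $G$,
$$g_G(a)+g_G(b)-2g_G(z)\ge\gamma.\tag{A4}$$
Put $\theta=(z-a)/(b-z)>1$, and let $\delta=1/(4M)$, with $M\ge2$ an integer.

For all large $M$, there is $p$ with $[p,p+2\delta]\subseteq[1/4,3/4]$ and
$$H(p+2\delta)-H(p+\delta)\le\theta\,\big(H(p+\delta)-H(p)\big).\tag{A5}$$
Otherwise, each increment of $H$ on the grid of mesh $\delta$ in $[1/4,3/4]$ would strictly exceed $\theta$ times the preceding one. We would then have $H(1/2)>H(1/4)$ and $1\ge H(3/4)-H(1/2)\ge\theta^M(H(1/2)-H(1/4))$, which is impossible for large $M$.

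Construct a measure $\nu$ of total mass $1-2\delta$ as follows. Place mass $1/(4n)$ at each coordinate of $y$, and divide the rest between $0$ and $1$ so that $\nu([0,a))=p$. This is possible because $p$ and $1-p-2\delta$ are at least $1/4$. Let $X$ have the law obtained from $\nu$ by adding mass $2\delta$ at $z$. Let $Y$ have the law obtained by adding mass $\delta$ at each of $a$ and $b$.

The two CDFs agree outside $[a,b)$. On that interval $F_Y=p+\delta$, whereas $F_X=p$ on $[a,z)$ and $F_X=p+2\delta$ on $[z,b)$. Thus (A5) gives $X\ge_HY$. On the other hand, expanding the product measure and using (A4) with $G=F_X$,
$$Ef(\mathbf Y)-Ef(\mathbf X)=\delta\big(g_G(a)+g_G(b)-2g_G(z)\big)+O(\delta^2)\ge\gamma\delta+O(\delta^2).$$
The implied constant depends only on $n$ and $\max|f|$. The difference is positive for large $M$, so 1) fails. ∎

**Proof of Theorem 4**

Write $T(F)$ for the expectation of $f$ on an i.i.d. sample from $F$. Differentiating $T$ along the segment from $F$ to $G$ and integrating by parts, we obtain
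$$T(G)-T(F)=\int_0^1m_{F,G}\,(F-G)\,dx,\qquad m_{F,G}=\int_0^1m_{(1-s)F+sG}\,ds.\tag{A6}$$
Weak convergence of CDFs implies pointwise convergence of the corresponding convex functions $g$. Their right derivatives then converge wherever the limit is differentiable. Hence, if $F_k$ and $G_k$ both converge weakly to $G$, then $m_{F_k,G_k}\to m_G$ almost everywhere, with all values in $[0,L]$.

*Lower bound.* Fix $G$, a number $\varepsilon>0$ and finitely many gaps of $G$. For each chosen gap $I=(a,b)$, put
$$\phi=\log\frac{m_G+\varepsilon}{\bar m_I+\varepsilon}\quad\text{on }[a,b),$$
and put $\phi=0$ elsewhere. Let $G_0$ be the CDF of the uniform law on the endpoints of the chosen gaps, and define
$$G_k=(1-k^{-1/2})G+k^{-1/2}G_0,\qquad F_k=G_k\,e^{\phi/k}.$$
The function $F_k$ is right-continuous, and non-decreasing between consecutive endpoints. At each endpoint, $G_k$ jumps by at least a positive constant times $k^{-1/2}$, while $F_k-G_k=O(1/k)$. Thus $F_k$ is a CDF on $[0,1]$ for large $k$.

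On each chosen gap, $G_k$ is constant and $e^\phi$ is non-decreasing with average $1$. Hence $\int_0^x(F_k^k-G_k^k)=\int_0^xG_k^k(e^\phi-1)\le0$ for all $x$, which is (1) for $H_k$. By (A6),
$$\liminf_{k\to\infty}k\ell_k(f)\ge\lim_{k\to\infty}k\big(T(G_k)-T(F_k)\big)=\int_0^1G\,m_G\,\phi\,dx.$$
Let $\varepsilon\downarrow0$, using the bounded majorant $m_G|\log(m_G/\bar m_I)|$ on each chosen gap. Every gap contributes a non-negative amount, by Jensen's inequality. Taking the supremum over finite sets of gaps and over $G$ gives $\liminf k\ell_k(f)\ge\mathcal E(f)$.

*Upper bound.* Choose a sequence $k\to\infty$ and pairs $X_k\ge_{H_k}Y_k$, with CDFs $F_k$ and $G_k$, such that $k(T(G_k)-T(F_k))$ tends to $\limsup k\ell_k(f)$ and $G_k$ converges weakly to some $G$. By (1), $hF_k(x)^k\le G_k(x+h)^k$ for $0\le x<x+h\le1$. Hence $\limsup F_k(x)\le G(x)$. The CDFs
$$\tilde F_k=\max\big(F_k,(1-k^{-1/2})G_k\big)$$
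therefore converge weakly to $G$. Also $T(\tilde F_k)\le T(F_k)$, since $f$ is non-decreasing.

Let $\varphi$ be positive and continuously differentiable on $[0,1]$. For large $k$, $\varphi(t)t^{1-k}$ decreases on $(0,1]$. Then $\lambda=\varphi(G_k)G_k^{1-k}$ is non-increasing on $J_k=\{x\in[0,1]:G_k(x)>0\}$. On $[0,1]\setminus J_k$, condition (1) forces $F_k=0$ almost everywhere. Integrating (1) over the level sets of $\lambda$ gives $\int_{J_k}\lambda F_k^k\le\int_{J_k}\lambda G_k^k$.

On $J_k$, put $r_k=\tilde F_k/G_k$. Since $r_k^k\le(F_k/G_k)^k+e^{-\sqrt k}$, we obtain
$$\int_{J_k}G_k\,\varphi(G_k)\,(r_k^k-1)\,dx\le e^{-\sqrt k}\max\varphi.\tag{A7}$$

For $k>1$, $m\ge0$ and $\mu>0$, maximization over $r\ge0$ shows that
$$km(r-1)-\mu(r^k-1)\le\Phi_k(m,\mu):=(k-1)\,m\big((m/\mu)^{1/(k-1)}-1\big)-m+\mu.$$
As $k\to\infty$, $\Phi_k$ decreases to $\Phi(m,\mu)=m\log(m/\mu)-m+\mu$. By Dini's theorem, the convergence is uniform on compact subsets of $[0,\infty)\times(0,\infty)$.

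Apply this inequality with $m=m_{\tilde F_k,G_k}$, $\mu=\varphi(G_k)$ and $r=r_k$. Multiply by $G_k$ and integrate over $J_k$. By (A6), (A7) and bounded convergence,
$$\limsup_{k\to\infty}k\ell_k(f)\le\int_0^1G\,\Phi(m_G,\varphi(G))\,dx.\tag{A8}$$

It remains to choose $\varphi$. Let $\bar m$ equal $\bar m_I$ on each gap $I$, and $m_G$ elsewhere. Each non-empty level set of $G$ in $(0,1)$ is a single point or, up to its endpoints, a gap. Hence $\bar m=\varphi_0(G)$ almost everywhere, for some non-decreasing $\varphi_0:[0,1]\to[0,L]$.

Approximate $\varphi_0+\varepsilon$ by smooth functions with values in $[\varepsilon,L+\varepsilon]$, almost everywhere with respect to the image of Lebesgue measure under $G$. Then (A8) holds with $\bar m+\varepsilon$ in place of $\varphi(G)$. Finally,
$$\Phi(m_G,\bar m+\varepsilon)\le m_G\log(m_G/\bar m)+(\bar m-m_G)+\varepsilon,$$
and $\int_0^1G(\bar m-m_G)=0$ because $G$ is constant on each gap. Letting $\varepsilon\downarrow0$ gives $\limsup k\ell_k(f)\le\mathcal E(f)$.

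*Size of the constant.* A gap $I$ contributes at most $|I|\,\bar m_I\log(L/\bar m_I)\le|I|L/e$, so $\mathcal E(f)\le L/e$.

If $f$ satisfies the conditions of Theorem 3, then $\ell_k(f)=0$ for $k\ge n$, and $\mathcal E(f)=0$. Otherwise, take $y,a,b$ from Lemma A3, and let $G$ be uniform on the set consisting of $0$ and the coordinates of $y$. Then $[a,b]$ lies in a gap $I$ with $G_I>0$, on which $g_G$ is not affine. Jensen's inequality is strict on this gap, so $\mathcal E(f)>0$. ∎

## References

van den Berg, J., Kesten, H. (1993). Inequalities for the time constant in first-passage percolation. *Annals of Applied Probability* 3.

Dughmi, S., Roughgarden, T., Sundararajan, M. (2012). Revenue submodularity. *Theory of Computing* 8.

Edmonds, J. (1970). Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*. Gordon and Breach.

Edmonds, J. (1971). Matroids and the greedy algorithm. *Mathematical Programming* 1.

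Fishburn, P. C. (1976). Continua of stochastic dominance relations for bounded probability distributions. *Journal of Mathematical Economics* 3.

Lando, T., Arab, I., Oliveira, P. E. (2021). Second-order stochastic comparisons of order statistics. *Statistics* 55. arXiv:2006.02302.

Lando, T., Bertoli-Barsotti, L. (2019). Distorted stochastic dominance: a generalized family of stochastic orders. arXiv:1909.04767.

Leshno, M., Levy, H. (2002). Preferred by "all" and preferred by "most" decision makers: almost stochastic dominance. *Management Science* 48.

Levy, H., Wiener, Z. (1998). Stochastic dominance and prospect dominance with subjective weighting functions. *Journal of Risk and Uncertainty* 16.

Lovász, L. (1983). Submodular functions and convexity. In *Mathematical Programming: The State of the Art*. Springer.

Machina, M. J. (1982). "Expected utility" analysis without the independence axiom. *Econometrica* 50.

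Müller, A., Scarsini, M., Tsetlin, I., Winkler, R. L. (2017). Between first- and second-order stochastic dominance. *Management Science* 63.

Navarro, J., del Águila, Y., Sordo, M. A., Suárez-Llorens, A. (2013). Stochastic ordering properties for systems with dependent identically distributed components. *Applied Stochastic Models in Business and Industry* 29.

Oxley, J. (2011). *Matroid Theory*, 2nd ed. Oxford University Press.

Russo, L. (1981). On the critical percolation probabilities. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 56.

Shaked, M., Shanthikumar, J. G. (2007). *Stochastic Orders*. Springer.

*Two-stage matroid selection under distributional ambiguity and tail risk*. Preprint, arXiv:2612.43634.

Yaari, M. E. (1987). The dual theory of choice under risk. *Econometrica* 55.
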